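# A Window Analysis of Provable Acceleration via Overrelaxation: Sinkhorn's Algorithm for Matrix Scaling and Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Overrelaxation is a popular way to speed up Sinkhorn's algorithm: each row and column is scaled past its target instead of exactly onto it. The existing theory explains the square-root speed-up only asymptotically, in an unspecified neighborhood of the solution. In this paper, we show that overrelaxation with a simple entrywise safeguard accelerates Sinkhorn's algorithm from every initialization. Let $\Lambda$ be the logarithm of the ratio between the largest and the smallest entry of the kernel. Sinkhorn's algorithm can need order $\Lambda/\epsilon$ steps to reach marginal error $\epsilon$. We prove that the overrelaxed algorithm needs $O((1+\Lambda)/\sqrt{\epsilon})$ steps, with no dependence on the dimension and no tuning of the iteration. This bound is tight, and we determine the complexity for every value of the relaxation parameter. We also show that the accelerated linear rate $1-\Omega(\sqrt{\lambda})$, where $\lambda$ is the spectral gap of the solution, holds after an explicit burn-in that is itself accelerated. For optimal transport with accuracy $\epsilon$, our result improves the $\tilde O(n^2/\epsilon^2)$ guarantee of Sinkhorn's algorithm to $\tilde O(n^2/\epsilon^{3/2})$.

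## 1. Introduction

Sinkhorn's algorithm (Sinkhorn, 1967) is the standard solver for optimal transport in machine learning (Cuturi, 2013). Its input is a nonnegative kernel $K\in\mathbb R^{n\times n}$ and two positive probability vectors $a,b$. It looks for potentials $z=(u,v)\in\mathbb R^{2n}$ such that the matrix $P(z)_{ij}:=K_{ij}e^{u_i+v_j}$ has a small marginal error

$$
\operatorname{err}(z):=\|P(z)\mathbf 1-a\|_1+\|P(z)^\top\mathbf 1-b\|_1 . \tag{1}
$$

It alternates between rows and columns. A row step multiplies row $i$ by $a_i/r_i$, where $r_i$ is the current row sum. The *overrelaxed* algorithm uses the factor $(a_i/r_i)^\omega$ with $\omega>1$, and it is often much faster in practice (Thibault et al., 2021; Lehmann et al., 2022; Soma and Uschmajew, 2024).

However, the theory of this acceleration is local. Thibault et al. (2021) and Lehmann et al. (2022) linearize the iteration at its fixed point and apply the theory of successive overrelaxation (Young, 1954), which gives a square-root improvement of the asymptotic rate. Away from the fixed point, Thibault et al. (2021) reduce $\omega$ whenever a step might increase the dual objective, and they prove convergence without a global rate. Lehmann et al. (2022) prove global convergence for a range of fixed $\omega$, whose upper end approaches $1$ as the kernel becomes ill-conditioned. Meanwhile, the plain algorithm has well-understood global rates (Altschuler et al., 2017; Dvurechensky et al., 2018; Wang, 2026). To our knowledge, no overrelaxation rule has been shown to improve their exponents.

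In this paper we give such a rule. It lowers the exponent separately for each row or column that is far from its target. Algorithm 1 and Algorithm 2 are two ways of writing it.

> **Algorithm 1: Overrelaxed Sinkhorn (scaling form)**
>
> Required: $\beta\in[0,1]$ and an initial scaling $P=P(z_0)$.
>
> For $t=0,1,2,\dots$:
> - If $t$ is even, compute the row sums $r$ and multiply row $i$ by $(a_i/r_i)^{\omega_i}$, where $\omega_i=1+\beta/(1+|\log(r_i/a_i)|)$.
> - If $t$ is odd, do the same with the columns and $b$.

> **Algorithm 2: Overrelaxed Sinkhorn (potential form)**
>
> Required: $\beta\in[0,1]$ and $z_0\in\mathbb R^{2n}$.
>
> For $t=0,1,2,\dots$, and for each row $\ell$ (if $t$ is even) or column $\ell$ (if $t$ is odd):
> - Let $x$ be the logarithm of the ratio between the $\ell$-th marginal of $P(z_t)$ and its target.
> - Set $z_{t+1,\ell}=z_{t,\ell}-\big(1+\frac{\beta}{1+|x|}\big)x$. The other block is unchanged.

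The choice $\beta=0$ is Sinkhorn's algorithm. For every $\beta$, the linearization at the solution is that of classical overrelaxation with $\omega=1+\beta$. A step costs one matrix-vector product and uses no past iterate.

One might hope to obtain a global accelerated rate by combining the local rate with a descent property. This does not work directly, because descent gives no useful bound on the time needed to reach the region where the linearization is accurate. There is also a reason to doubt that such a rate exists. On quadratics, two-block overrelaxation is a form of the heavy-ball method (Golub and Varga, 1961), and that method loses its acceleration on general smooth strongly convex functions (Lessard et al., 2016; Goujaud et al., 2023). A recent preprint (arXiv:2612.10227) recovers a partial acceleration of the heavy-ball method when the Hessian is Lipschitz. The dual objective of matrix scaling has neither a globally Lipschitz gradient nor a globally Lipschitz Hessian.

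Matrix scaling can be accelerated by other algorithms. Nesterov-type methods carry auxiliary sequences (Dvurechensky et al., 2018; Guminov et al., 2021; Lin et al., 2022). So does the first-order method of Allen-Zhu et al. (2017), whose bound scales as $\epsilon^{-2/3}$. Second-order methods have a logarithmic dependence on $1/\epsilon$ but require linear system solvers (Allen-Zhu et al., 2017; Cohen et al., 2017). For unregularized transport, Jambulapati et al. (2019) obtain $\tilde O(n^2/\epsilon)$ time with a saddle-point method. We do not improve on the best running times over all algorithms. Our question is whether changing the exponent in Sinkhorn's own iteration yields a global acceleration.

Our contributions are as follows.

- We show accelerated sublinear rates. With $\beta=1$, the two classical bounds $\epsilon^{-2}$ and $\epsilon^{-1}$ for Sinkhorn's algorithm become $\epsilon^{-3/2}$ and $\epsilon^{-1/2}$, and the dual gap of the last iterate decays as $1/t^2$ (Theorems 5 and 6). This gives $\tilde O(n^2/\epsilon^{3/2})$ time for optimal transport (Theorem 8).
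- We show a global, non-asymptotic accelerated linear rate (Theorem 7).
- We show that our bound is tight for every $\beta$, and that no relaxation or momentum rule can improve the exponent in $\epsilon^{-1/2}$ (Theorem 9).

All the upper bounds follow from one statement about a window of consecutive steps: either the objective drops substantially in the window, or the average of the potentials over the window nearly solves the problem.

## 2. Preliminaries

We assume that $n\ge2$ and that $K$ has no zero row or column. The index $\ell$ ranges over the $2n$ rows and columns. We write $\mu:=(a,b)$, so that $\sum_\ell\mu_\ell=2$, and we set $\mu_{\min}:=\min_\ell\mu_\ell$ and $\|z\|_\mu^2:=\sum_\ell\mu_\ell z_\ell^2$. The norm $\|\cdot\|_1$ of a matrix is entrywise. All hidden constants are universal, and we have not optimized the explicit ones.

The dual objective is the convex function

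$$
F(z):=\sum_{i,j}P(z)_{ij}-\langle\mu,z\rangle .
$$

Its gradient is the vector of marginals minus $\mu$, so $\operatorname{err}(z)=\|\nabla F(z)\|_1$. We assume throughout that $F_*:=\inf F>-\infty$. We denote

$$
E_t:=F(z_t)-F_*,\qquad \gamma:=1-\beta,\qquad \varphi(x):=e^x-1-x .
$$

For a positive kernel, $\Lambda:=\log(\max K_{ij}/\min K_{ij})$.

Suppose that $F$ has a minimizer $z^*=(u^*,v^*)$, and let $P^*:=P(z^*)$. Since $P^*$ has marginals $\mu$,

$$
F(z)-F_*=\sum_{i,j}P^*_{ij}\,\varphi(w_{ij}),\qquad w_{ij}:=u_i-u_i^*+v_j-v_j^* . \tag{2}
$$

This is the generalized Kullback–Leibler divergence $\mathrm{KL}(P^*\|P(z))$. We define the *spectral gap* $\lambda:=1-s_2$, where $s_2$ is the second singular value of $\operatorname{diag}(a)^{-1/2}P^*\operatorname{diag}(b)^{-1/2}$.

### 2.1 Prior results of Sinkhorn's algorithm and overrelaxation

We recall two results for comparison. Our proofs do not use them.

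**Theorem 1** (Altschuler et al., 2017; Dvurechensky et al., 2018). *For a positive kernel, Sinkhorn's algorithm reaches marginal error $\epsilon\in(0,1]$ within $O(1+E_0/\epsilon^2)$ steps, and also within $O((\Lambda+\log(1/\mu_{\min}))/\epsilon)$ steps.*

**Theorem 2** (Thibault et al., 2021; Lehmann et al., 2022). *For a positive kernel, overrelaxation with a fixed $\omega\in(0,2)$ converges locally. Its asymptotic rate per pair of steps is $s_2^2=1-\Theta(\lambda)$ for $\omega=1$. The best rate is $\omega_*-1=1-\Theta(\sqrt\lambda)$, attained at $\omega_*=2/(1+\sqrt{1-s_2^2})$.*

Theorem 2 does not bound the error at any finite time from a given initialization. We ask: *can overrelaxation achieve its square-root improvement globally, with a bound that holds at a finite time?*

### 2.2 (Matrix scaling) Settings and Assumptions

Theorem 5 needs no further assumption. For the faster rates we use the following one.

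**(A1)** $F$ has a minimizer, and $R\ge2$ is a number such that every $z_t$ with $t\ge2$ lies within $\ell_\infty$-distance $R$ of the set of minimizers.

The next lemma shows that (A1) is automatic for positive kernels. Its proof is in Appendix A.

**Lemma 1.** *Consider Algorithm 2 with any $z_0$, and allow $\beta\in[0,1]$ to change from step to step.*

1. *If $K$ is positive, then (A1) holds with $R=2\Lambda+3$.*
2. *If $F$ has a minimizer, then (A1) holds with some finite $R$.*
3. *Under (A1), $E_t\le3R$ for all $t\ge2$.*

### 2.3 (Optimal transport) Settings and Assumptions

Given a cost matrix $C\in[0,1]^{n\times n}$, let $\mathrm{OT}$ be the minimum of $\langle C,X\rangle$ over nonnegative matrices with marginals $a,b$. The goal is to find such a matrix with cost at most $\mathrm{OT}+\epsilon$. We use the following rounding step.

**Lemma 2** (Lemma 7 in Altschuler et al., 2017). *Given a nonnegative matrix $P$ and probability vectors $a',b'$, one can compute in $O(n^2)$ time a nonnegative $X$ with marginals $a',b'$ such that $\|X-P\|_1\le2(\|P\mathbf 1-a'\|_1+\|P^\top\mathbf 1-b'\|_1)$.*

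## 3. Window Analysis

We first describe what one update does to one coordinate. We then sum these effects over a window.

### 3.1 Residual dynamics of a single coordinate

The *residual* of coordinate $\ell$ at $z$ is the number $x$ with $\nabla F(z)_\ell=\mu_\ell(e^x-1)$. This is the quantity $x$ in Algorithm 2.

**Lemma 3.** *An update of coordinate $\ell$ changes its residual from $x$ to*

$$
x^+:=-\frac{\beta x}{1+|x|}
$$

*and changes its potential by $x^+-x$. A step decreases $F$ by $\sum_\ell\mu_\ell(\varphi(x_\ell)-\varphi(x_\ell^+))$, where the sum is over the updated block.*

We measure the size of a residual by

$$
\sigma:=\max\{e^x-1,\,-x\},\qquad \rho:=\min\{1,\sigma\}.
$$

Both are close to $|x|$ when $x$ is small. For every $\theta\in(0,1]$, either $\sigma\le\theta$ or $\rho\ge\theta$. Therefore

$$
\sigma\le\theta+\frac{\sigma\rho}{\theta},\qquad
\sigma\le\theta+\frac{\sigma\rho^2}{\theta^2},\qquad
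\sigma\rho\le\theta^2+\frac{\sigma\rho^2}{\theta}. \tag{3}
$$

**Lemma 4.** *For all $x\in\mathbb R$ and $\beta\in[0,1]$:*

- **(a)** $|x|\le\sigma$, $\;|e^x-1|\le\sigma$, $\;|x^+-x|\le2\sigma$, *and* $|e^{x^+}-1|\le2\rho$.
- **(b)** $\sigma\rho/4\le\varphi(x)\le\sigma\rho$.
- **(c)** *(Descent)* $\;\varphi(x)-\varphi(x^+)\ge(\gamma\sigma\rho+\sigma\rho^2)/12$.
- **(d)** *(Cancellation)* $\;|(e^x-1)+(e^{x^+}-1)|\le\gamma\sigma+3\sigma\rho$.

The proofs of both lemmas are in Appendix A. Parts (c) and (d) explain the choice of the rule. With $\beta=1$, an update reverses the sign of the partial derivative up to a second-order error, and it still decreases $F$ at third order. In particular, $E_t$ is non-increasing.

### 3.2 A key theorem of bounding the gradient at an average

A *window of half-length $T$* consists of $2T$ consecutive steps. Relabel its iterates as $z_0,\dots,z_{2T}$ and define

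$$
\pi_s:=\frac{\min\{s,2T-s\}}{T^2},\qquad \bar z:=\sum_{s=0}^{2T}\pi_sz_s,
$$

$$
D:=F(z_0)-F(z_{2T}),\qquad J:=\sum_{s}\pi_sF(z_s)-F(\bar z).
$$

The weights sum to one, so $J\ge0$. The matrix $P(\bar z)$ is again a diagonal scaling of $K$. Since $F$ decreases along the iterates, the gap at the end of the window satisfies

$$
E_{\rm end}\le F(\bar z)-F_*+J . \tag{4}
$$

Every coordinate $\ell$ is updated exactly $T$ times in the window. Let $m_1(\ell),m_2(\ell),m_3(\ell)$ be the averages of $\sigma,\sigma\rho,\sigma\rho^2$ over these updates. Set

$$
M_k:=\sum_\ell\mu_\ell m_k(\ell),\qquad Q:=M_2+TM_3 .
$$

Lemma 3 and Lemma 4(c) give

$$
D\ge\frac{T(\gamma M_2+M_3)}{12}. \tag{5}
$$

**Theorem 3.** *Consider any window with $\gamma T\le1$. Then $J\le65Q$, and $\nabla F(\bar z)=\xi+\xi'$ for two vectors satisfying*

$$
\|\xi\|_1\le142\,Q,\qquad \sum_\ell\frac{(\xi'_\ell)^2}{\mu_\ell}\le\frac{45\,Q}{T^2}.
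$$

The proof is in Appendix B. The constants do not depend on the kernel, the dimension, or the distance to a solution. This is why the theorem can replace a linearization.

### 3.3 Meta theorem

For a target $\epsilon\in(0,3]$, define

$$
\tau_\epsilon:=\max\{\gamma,\sqrt\epsilon/100\},\qquad T_\epsilon:=\lfloor1/\tau_\epsilon\rfloor .
$$

**Theorem 4** (Meta theorem). *There is a universal constant $c_1>0$ such that every window of half-length $T_\epsilon$ satisfies*

$$
\operatorname{err}(\bar z)+J\le\epsilon\qquad\text{or}\qquad D\ge c_1\,\epsilon^2/\tau_\epsilon^2 .
$$

*Proof.* Drop the subscript $\epsilon$. We have $1/(2\tau)\le T\le1/\tau$, so Theorem 3 applies. By Cauchy–Schwarz, $\|\xi'\|_1\le\sqrt{90Q}/T\le20\tau\sqrt Q$. Hence

$$
\operatorname{err}(\bar z)+J\le207Q+20\tau\sqrt Q .
$$

Suppose that the left side exceeds $\epsilon$. Then

$$
Q\ge\min\Big\{\frac{\epsilon}{414},\ \frac{\epsilon^2}{1600\tau^2}\Big\}. \tag{6}
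$$

If $\tau=\gamma$, then $\gamma T\ge1/2$, and (5) gives $D\ge Q/24$. The claim follows from (6) and $\epsilon\ge10^{-4}\epsilon^2/\tau^2$.

Otherwise $\tau=\sqrt\epsilon/100$, and (6) reads $Q\ge\epsilon/414$. The last inequality of (3) with $\theta=1/T$ gives $M_2\le2/T^2+TM_3$. Together with (5),

$$
Q\le8\tau^2+2TM_3\le\frac{\epsilon}{1250}+24D .
$$

Thus $24D\ge\epsilon/828$. Since $\epsilon=10^{-4}\epsilon^2/\tau^2$ in this case, the claim follows. ∎

**Remark.** The use of $F$ as a Lyapunov function for overrelaxation is due to Thibault et al. (2021). A dichotomy between descent and a small gradient at an average of iterates appears in the analysis of momentum methods for smooth nonconvex problems (Li and Lin, 2023; see also Jin et al., 2018). Those arguments use global Lipschitz constants in the Euclidean norm. Ours works one coordinate at a time, which keeps the bounds free of the dimension.

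## 4. Main results

To obtain a scaling with error $\epsilon$, we split the run into consecutive windows of half-length $T_\epsilon$ and return the first average $\bar z$ with $\operatorname{err}(\bar z)\le\epsilon$. Let $N(\epsilon)$ be the number of steps taken. The test costs two matrix-vector products per window and does not affect the iterates.

The idea behind the bounds is that every unsuccessful window consumes part of the dual gap. Under (A1), the gap is in turn controlled by the error at the average.

### 4.1 Acceleration for scaling a nonnegative matrix

**Theorem 5.** *For every $z_0$, $\beta\in[0,1]$ and $\epsilon\in(0,1]$,*

$$
N(\epsilon)=O\Big(\frac1{\sqrt\epsilon}+E_0\Big(\frac{1-\beta}{\epsilon^2}+\frac1{\epsilon^{3/2}}\Big)\Big).
$$

With $\beta=1$, the term $E_0/\epsilon^2$ of Theorem 1 becomes $E_0/\epsilon^{3/2}$. The kernel may have zeros, and an exact scaling need not exist.

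**Theorem 6.** *Assume (A1). For every $\beta\in[0,1]$ and $\epsilon\in(0,1]$,*

$$
N(\epsilon)=O\Big(R\Big(\frac{1-\beta}{\epsilon}+\frac1{\sqrt\epsilon}\Big)\Big), \tag{7}
$$

*and $E_t\le R\epsilon$ after a number of steps of the same order. In particular, for a positive kernel, $\beta=1$ and any initialization,*

$$
N(\epsilon)=O\Big(\frac{1+\Lambda}{\sqrt\epsilon}\Big),\qquad
E_t=O\Big(\frac{(1+\Lambda)^3}{t^2}\Big)\quad\text{for all }t\ge2 .
$$

At $\beta=0$, the bound (7) recovers the $1/\epsilon$ rate of Theorem 1. It improves as $\beta$ grows, and full acceleration holds whenever $1-\beta=O(\sqrt\epsilon)$. The choice $\beta=1$ requires no knowledge of the instance. The proofs of Theorems 5 and 6 are in Appendix C.

### 4.2 Non-asymptotic accelerated linear rate

**Theorem 7.** *Assume (A1) and $\lambda>0$. Let $T\ge1/\sqrt\lambda$ be an integer and set $\beta=1-1/T$. Then, for all $t\ge2$,*

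$$
E_{t+2T}\le\Big(1+\frac1{12000\,R}\Big)^{-1}E_t . \tag{8}
$$

*Once $E_t\le\lambda\mu_{\min}/(8R)$, the same inequality holds with $R$ replaced by $1$. Consequently, for $T=\lceil1/\sqrt\lambda\rceil$ and $\epsilon\in(0,1]$, every iterate has $\operatorname{err}(z_t)\le\epsilon$ after*

$$
O\Big(\frac1{\sqrt\lambda}\Big(R\log\frac{R}{\lambda\mu_{\min}}+\log\frac1\epsilon\Big)\Big) \tag{9}
$$

*steps.*

No averaging is needed here. The coefficient of $\log(1/\epsilon)$ has the same order $1/\sqrt\lambda$ as the best local rate in Theorem 2, and the burn-in also scales as $1/\sqrt\lambda$. The proof is in Appendix D.

The gap $\lambda$ need not be known. In epoch $k=0,1,2,\dots$, run $2^{k+1}$ steps with $\beta=1-2^{-j}$ for each $j=0,\dots,k$. No step increases $F$, and Lemma 1 allows $\beta$ to vary. Once $2^k$ is a sufficiently large multiple of the bound $N$ in (9), the run with $2^j\in[1/\sqrt\lambda,2/\sqrt\lambda)$ reaches the target. The total number of steps is $O(N\log N)$.

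### 4.3 Acceleration for optimal transport

**Theorem 8.** *Let $\epsilon\in(0,1]$, $\eta=\epsilon/(4\log n)$ and $K_{ij}=e^{-C_{ij}/\eta}$. Run Algorithm 1 with $\beta=1$ and target error $\epsilon/16$. Normalize the output to have total mass one, and round it by Lemma 2. The result has marginals $a,b$ and cost at most $\mathrm{OT}+\epsilon$. The number of steps is $O(\epsilon^{-3/2}\log n)$, and the number of arithmetic operations is $O(n^2\epsilon^{-3/2}\log n)$.*

The corresponding guarantee for Sinkhorn's algorithm is $\tilde O(n^2/\epsilon^2)$ (Dvurechensky et al., 2018). The proof is in Appendix E.

### 4.4 Tightness of the rates

A method is *zero-respecting* (Carmon et al., 2020) if it starts at $z=0$ and keeps a coordinate equal to zero until it has observed a nonzero partial derivative in that coordinate. Started at zero, every overrelaxation rule is zero-respecting, however its exponents are chosen. So are the heavy-ball and Nesterov methods.

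**Theorem 9.** *Let $0<\epsilon\le1/576$ and $z_0=0$.*

1. *For every $\Lambda\ge2\log(1/\epsilon)$, there is a positive $2\times2$ instance with this value of $\Lambda$ and with $E_0\le3\epsilon\Lambda$ that has the following property. For every $\beta\in[0,1]$, if a convex combination of $z_0,\dots,z_t$ has error at most $\epsilon$, then*
$$
t\ge10^{-4}\,\Lambda\Big(\frac{1-\beta}{\epsilon}+\frac1{\sqrt\epsilon}\Big).
$$
2. *There is an instance on which (A1) holds with $R=6$ and every zero-respecting method needs $\Omega(1/\sqrt\epsilon)$ gradient evaluations to reach error $\epsilon$.*

Part 1 shows that (7), and the dependence on $E_0$ in Theorem 5, are tight for every $\beta$. It also gives a separation on a single instance: Sinkhorn's algorithm takes $\Theta(\Lambda/\epsilon)$ steps and the overrelaxed algorithm takes $\Theta(\Lambda/\sqrt\epsilon)$. Part 2 shows that the dependence on $\epsilon$ is optimal for bounded $R$. The proof is in Appendix F.

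## 5. Conclusion

We have shown that overrelaxation accelerates Sinkhorn's algorithm globally, in both the sublinear and the linear regime. The analysis uses two properties of an update: it nearly reverses a partial derivative, and it decreases the objective at third order. Our entrywise safeguard provides both. We make no claim about a fixed exponent without a safeguard, and we leave open whether another relaxation rule can improve the dependence on $R$.

## A. Proof of Lemma 3, Lemma 4, and Lemma 1

*Proof of Lemma 3.* With the other block fixed, adding a number to the potential $z_\ell$ adds the same number to the residual of $\ell$. It does not change the other residuals in the block. This gives the formula for $x^+$. The total mass decreases by $\sum_\ell\mu_\ell(e^{x_\ell}-e^{x_\ell^+})$, and the term $-\langle\mu,z\rangle$ decreases by $\sum_\ell\mu_\ell(x_\ell^+-x_\ell)$. Adding the two proves the lemma. ∎

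*Proof of Lemma 4.* **(a)** The first two bounds follow from $1+x\le e^x$. Moreover, $|x^+|\le\min\{1,|x|\}\le\rho$. This gives the third bound. It also gives the fourth, since $|e^y-1|\le2|y|$ for $|y|\le1$.

**(b)** On each half-line, regard $\varphi(x)$ as a function of $\sigma$. For $x\ge0$ it equals $\sigma-\log(1+\sigma)$, with derivative $\sigma/(1+\sigma)$. For $x\le0$ it equals $e^{-\sigma}-1+\sigma$, with derivative $1-e^{-\sigma}\ge\sigma/(1+\sigma)$. Both derivatives lie in $[\rho/2,\rho]$. Since $\int_0^\sigma\min\{1,s\}\,ds\in[\sigma\rho/2,\sigma\rho]$, the claim follows.

**(c)** Let $y:=-x/(1+|x|)$. For $x\ge0$,

$$
\varphi(x)-\varphi(y)\ge\varphi(x)-\varphi(-x)=1+\sigma-\frac1{1+\sigma}-2\log(1+\sigma).
$$

The right side vanishes at $\sigma=0$ and has derivative $\sigma^2/(1+\sigma)^2$.

For $x\le0$, the function $\varphi(x)-\varphi(y)=\varphi(-\sigma)-\varphi(\sigma/(1+\sigma))$ vanishes at $\sigma=0$ and has derivative

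$$
1-e^{-\sigma}-\frac{e^{\sigma/(1+\sigma)}-1}{(1+\sigma)^2}
\ \ge\ \frac{\sigma}{1+\sigma}-\frac{\sigma}{(1+\sigma)^2}
=\frac{\sigma^2}{(1+\sigma)^2}.
$$

Here we used $\sigma/(1+\sigma)\le\log(1+\sigma)$.

In both cases the derivative is at least $\rho^2/4$, so integration gives $\varphi(x)-\varphi(y)\ge\sigma\rho^2/12$. By convexity, $\varphi(x^+)=\varphi(\beta y)\le\beta\varphi(y)$. Therefore

$$
\varphi(x)-\varphi(x^+)\ge\gamma\varphi(x)+\beta(\varphi(x)-\varphi(y))
\ge\frac{\gamma\sigma\rho}4+\frac{(1-\gamma)\sigma\rho^2}{12}
\ge\frac{\gamma\sigma\rho+\sigma\rho^2}{12}.
$$

**(d)** We have

$$
e^x+e^{x^+}-2=\varphi(x)+\varphi(x^+)+x\,\frac{\gamma+|x|}{1+|x|}.
$$

By (b) and (c), each of the first two terms lies in $[0,\sigma\rho]$. The last term has absolute value at most $\sigma(\gamma+\rho)$. ∎

*Proof of Lemma 1.* Since $|x^+|\le1$, the total mass of $P(z_t)$ lies in $[1/e,e]$ for every $t\ge1$.

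**Part 1.** A minimizer exists by Sinkhorn (1967). Write $\operatorname{osc}$ for the largest minus the smallest entry of a vector. Just after a row step,

$$
u_i-\log a_i=x_i^+-\log\sum_jK_{ij}e^{v_j}.
$$

The last term varies by at most $\Lambda$ over $i$, so $\operatorname{osc}(u-\log a)\le\Lambda+2$. In the same way, $\operatorname{osc}(u^*-\log a)\le\Lambda$. The columns are analogous.

Hence, for $t\ge2$, there are numbers $c_u,c_v$ such that all entries of $u-u^*$ are within $\Lambda+1$ of $c_u$, and all entries of $v-v^*$ are within $\Lambda+1$ of $c_v$. The total mass is $\sum P^*_{ij}e^{w_{ij}}$ and $P^*$ has mass one, so $\min w_{ij}\le1$ and $\max w_{ij}\ge-1$. It follows that $|c_u+c_v|\le2\Lambda+3$.

Adding a multiple of $(\mathbf 1,-\mathbf 1)$ to $z^*$ gives another minimizer, so we may assume $c_u=c_v$. Then $\|z_t-z^*\|_\infty\le(\Lambda+1)+(\Lambda+3/2)\le2\Lambda+3$.

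**Part 2.** Since $E_t\le E_0$, identity (2) shows that the numbers $w_{ij}$ with $K_{ij}>0$ stay bounded. They are the image of $z_t-z^*$ under a linear map, and the set of minimizers is $z^*$ plus the kernel of that map. So the distance to this set stays bounded.

**Part 3.** By (2), $E_t=\sum P(z_t)_{ij}-1-\sum P^*_{ij}w_{ij}\le e-1+2R\le3R$. ∎

## B. Proof of Theorem 3

**Step 1: two kinds of coordinates.** Call $\ell$ *calm* if $m_3(\ell)\le1$, and *wild* otherwise. We omit the argument $\ell$ when it is clear.

For a calm coordinate, average the last two inequalities of (3) with $\theta=m_3^{1/3}$. This gives $m_1\le2m_3^{1/3}$ and $m_2\le2m_3^{2/3}\le2$. Then average the first inequality with $\theta=\sqrt{m_2/2}$, which gives $m_1\le3\sqrt{m_2/2}$. (If $m_3=0$, all three averages vanish.) For a wild coordinate, use the second inequality with $\theta=1$. We obtain

$$
\begin{aligned}
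&\text{calm:}&& m_1\le2,\qquad m_1^2\le5m_2,\qquad m_1m_2\le4m_3,\\
&\text{wild:}&& m_2\le m_1\le2m_3 .
\end{aligned} \tag{10}
$$

**Step 2: cancellation in the average gradient.** Fix $\ell$ and let $g_s:=\nabla F(z_s)_\ell/\mu_\ell$. Let $U$ be the set of the $T$ steps $t$ in the window that update $\ell$. For $t\in U$ we have $g_t=e^x-1$ and $g_{t+1}=e^{x^+}-1$, where $x$ is the residual of that update.

Because the two blocks alternate, the pairs $\{t,t+1\}$ with $t\in U$ are disjoint and cover $\{1,\dots,2T-1\}$. So every sequence $(c_s)$ with $c_0=c_{2T}=0$ satisfies

$$
\sum_{s=0}^{2T}c_sg_s=\sum_{t\in U}\big[c_t(g_t+g_{t+1})+(c_{t+1}-c_t)g_{t+1}\big]. \tag{11}
$$

We have $\pi_t\le1/T$ and $|\pi_{t+1}-\pi_t|=1/T^2$. By Lemma 4(a), Lemma 4(d) and $\gamma\le1/T$,

$$
\sum_{t\in U}\big[\pi_t|g_t+g_{t+1}|+|\pi_{t+1}-\pi_t||g_{t+1}|\big]
\le\gamma m_1+3m_2+\frac{2m_1}T\le\frac{3m_1}T+3m_2 . \tag{12}
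$$

Let $\bar g_\ell:=\sum_s\pi_sg_s$. Taking $c_s=\pi_s$ in (11) gives

$$
|\bar g_\ell|\le\frac{3m_1}T+3m_2\ \ \text{for all }\ell,\qquad
|\bar g_\ell|\le12m_3\ \ \text{for wild }\ell. \tag{13}
$$

**Step 3: the gradient against the displacement.** Define $\zeta_{s,\ell}:=z_{s,\ell}-\bar z_\ell$ for calm $\ell$, and $\zeta_{s,\ell}:=0$ for wild $\ell$. In both cases $\sum_s\pi_s\zeta_{s,\ell}=0$.

Let $\ell$ be calm. Each update moves it by at most $2\sigma$, so $|\zeta_{s,\ell}|\le2Tm_1\le4T$. Apply (11) with $c_s=\pi_s\zeta_{s,\ell}$, and write

$$
c_{t+1}-c_t=(\pi_{t+1}-\pi_t)\zeta_{t,\ell}+\pi_{t+1}(\zeta_{t+1,\ell}-\zeta_{t,\ell}).
$$

Then

$$
\Big|\sum_s\pi_s\zeta_{s,\ell}\,g_s\Big|
\overset{(a)}\le2Tm_1\Big(\frac{3m_1}T+3m_2\Big)+4m_2
\overset{(b)}\le34m_2+24Tm_3 . \tag{14}
$$

Here (a) uses (12) and the bound $|\zeta_{t+1,\ell}-\zeta_{t,\ell}||g_{t+1}|\le4\sigma\rho$ from Lemma 4(a), and (b) uses (10).

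**Step 4: the bound on $J$.** Let $P_s:=P(z_s)$, $\bar P:=\sum_s\pi_sP_s$ and $\tilde P:=P(\bar z)$. By convexity of the exponential, $\tilde P\le\bar P$ entrywise. The linear part of $F$ cancels in $J$, so

$$
J=\sum_{i,j}(\bar P_{ij}-\tilde P_{ij})=\|\bar P-\tilde P\|_1 . \tag{15}
$$

For a row $i$ and a column $j$, let $S_{ij}:=\sum_s\pi_s(P_s)_{ij}(\zeta_{s,i}+\zeta_{s,j})$.

If both are calm, then

$$
\tilde P_{ij}=(P_s)_{ij}e^{-\zeta_{s,i}-\zeta_{s,j}}\ge(P_s)_{ij}(1-\zeta_{s,i}-\zeta_{s,j})
$$

for every $s$. Averaging gives $\bar P_{ij}-\tilde P_{ij}\le S_{ij}$.

If at least one is wild, then $\zeta_{s,i}+\zeta_{s,j}\ge-4T$. Hence

$$
\bar P_{ij}-\tilde P_{ij}\le\bar P_{ij}\le S_{ij}+5T\bar P_{ij}.
$$

The $\ell$-th marginal of $\bar P$ is $\mu_\ell(1+\bar g_\ell)$. For wild $\ell$, this is at most $13\mu_\ell m_3(\ell)$ by (13). Summing over all entries gives

$$
J\le\sum_{i,j}S_{ij}+65T\sum_{\ell\text{ wild}}\mu_\ell m_3(\ell).
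$$

The $\ell$-th marginal of $P_s$ is $\mu_\ell+\nabla F(z_s)_\ell$, and $\sum_s\pi_s\zeta_{s,\ell}=0$. Therefore, by (14),

$$
\sum_{i,j}S_{ij}=\sum_{\ell\text{ calm}}\sum_s\pi_s\zeta_{s,\ell}\nabla F(z_s)_\ell
\le\sum_{\ell\text{ calm}}\mu_\ell\big(34m_2(\ell)+24Tm_3(\ell)\big).
$$

We conclude that $J\le34M_2+65TM_3\le65Q$.

**Step 5: the gradient at $\bar z$.** The entry $\nabla F(\bar z)_\ell$ equals $\mu_\ell\bar g_\ell$ minus the $\ell$-th marginal of $\bar P-\tilde P$. By (15), these marginals have total $\ell_1$-norm $2J$.

For calm $\ell$, let $\xi'_\ell$ be $\mu_\ell\bar g_\ell$ clipped to the interval $[-3\mu_\ell m_1/T,\ 3\mu_\ell m_1/T]$. For wild $\ell$, let $\xi'_\ell=0$. Set $\xi:=\nabla F(\bar z)-\xi'$. By (13) and (10),

$$
\|\xi\|_1\le2J+3M_2+12M_3\le142Q,
$$

$$
\sum_\ell\frac{(\xi'_\ell)^2}{\mu_\ell}\le\frac9{T^2}\sum_{\ell\text{ calm}}\mu_\ell m_1(\ell)^2\le\frac{45Q}{T^2}.
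$$

This completes the proof. ∎

## C. Proof of Theorem 5 and Theorem 6

*Proof of Theorem 5.* By Theorem 4, each window with $\operatorname{err}(\bar z)>\epsilon$ decreases $F$ by at least $c_1\epsilon^2/\tau_\epsilon^2$. So there are at most $E_0\tau_\epsilon^2/(c_1\epsilon^2)$ such windows. Each window has at most $2/\tau_\epsilon$ steps. Hence

$$
N(\epsilon)\le\frac2{\tau_\epsilon}+\frac{2E_0\tau_\epsilon}{c_1\epsilon^2}.
$$

The definition of $\tau_\epsilon$ gives the stated bound. ∎

*Proof of Theorem 6.* Consider a window that starts at time $2$ or later. The set of minimizers is convex, so $\bar z$ is within $\ell_\infty$-distance $R$ of some minimizer $z^*$. By convexity of $F$,

$$
F(\bar z)-F_*\le\langle\nabla F(\bar z),\bar z-z^*\rangle\le R\operatorname{err}(\bar z).
$$

Together with (4), this gives

$$
E_{\rm end}\le R\big(\operatorname{err}(\bar z)+J\big). \tag{16}
$$

The iterates do not depend on how the run is split, so we may use windows of any length in the analysis.

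Let $\delta\in(0,3]$, and suppose that $E_t\le2R\delta$ at some time $t\ge2$. Split the subsequent steps into windows of half-length $T_\delta$. By (16) and Theorem 4, a window that ends with a gap above $R\delta$ decreases $F$ by at least $c_1\delta^2/\tau_\delta^2$. So the gap falls to $R\delta$ within

$$
\frac2{\tau_\delta}\Big(1+\frac{2R\tau_\delta^2}{c_1\delta}\Big)
=O\Big(R\Big(\frac\gamma\delta+\frac1{\sqrt\delta}\Big)\Big) \tag{17}
$$

further steps.

By Lemma 1, $E_2\le3R$. Let $k$ be the smallest integer with $2^{k+1}\epsilon\ge3$, and apply (17) with $\delta=2^k\epsilon,\dots,2\epsilon,\epsilon$ in turn. Both terms in (17) sum as geometric series. Thus $E_t\le R\epsilon$ for all $t\ge t_1$, where $t_1$ is of the order in (7).

Now return to the windows of half-length $T_\epsilon$ used by the stopping rule. By Theorem 4, at most $R\tau_\epsilon^2/(c_1\epsilon)$ of those starting at time $t_1$ or later can have $\operatorname{err}(\bar z)>\epsilon$. Hence

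$$
N(\epsilon)\le t_1+\frac2{\tau_\epsilon}\Big(2+\frac{R\tau_\epsilon^2}{c_1\epsilon}\Big),
$$

which proves (7).

Finally, let $\beta=1$. We have shown that $E_t\le R\epsilon$ for $t\ge C_1R/\sqrt\epsilon$, with a universal constant $C_1$. For $t\ge C_1R$, take $\epsilon=(C_1R/t)^2$. For $2\le t<C_1R$, use $E_t\le3R$. In both cases $E_t\le3C_1^2R^3/t^2$. For a positive kernel, Lemma 1 gives $R=2\Lambda+3$. ∎

## D. Proof of Theorem 7

We need one supporting lemma.

**Lemma 5.** *Assume $\lambda>0$. Let $z$ be within $\ell_\infty$-distance $r\ge1$ of a minimizer, and let $E:=F(z)-F_*$. Then some minimizer $z^\circ$ satisfies*

$$
\|z-z^\circ\|_\infty\le2r,\qquad\|z-z^\circ\|_\mu^2\le8rE/\lambda .
$$

*Moreover, $\operatorname{err}(z)\le8\sqrt E$ if $E\le1/4$.*

*Proof.* Let $\|z-z^*\|_\infty\le r$. Then $|w_{ij}|\le2r$, and Lemma 4(b) gives

$$
\varphi(w_{ij})\ge\frac{|w_{ij}|\min\{1,|w_{ij}|\}}4\ge\frac{w_{ij}^2}{8r}.
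$$

By (2), $\sum P^*_{ij}w_{ij}^2\le8rE$.

Choose $z^\circ=z^*+c(\mathbf 1,-\mathbf 1)$ so that $z-z^\circ$ is $\mu$-orthogonal to $(\mathbf 1,-\mathbf 1)$. Then $|c|\le r$, and the numbers $w_{ij}$ are unchanged.

Relative to $\|\cdot\|_\mu^2$, the quadratic form $(u,v)\mapsto\sum P^*_{ij}(u_i+v_j)^2$ has eigenvalues $1\pm s_k$. Here $1=s_1\ge s_2\ge\cdots$ are the singular values of the matrix that defines $\lambda$. The eigenvalue $1-s_1=0$ belongs to $(\mathbf 1,-\mathbf 1)$, and all the others are at least $\lambda$. Hence $\lambda\|z-z^\circ\|_\mu^2\le8rE$.

For the last claim, (3) and Lemma 4 give, for $\theta\in(0,1]$,

$$
\operatorname{err}(z)\le2\sum P^*_{ij}|e^{w_{ij}}-1|\le2\Big(\theta+\frac{4E}\theta\Big).
$$

Take $\theta=2\sqrt E$, or let $\theta\to0$ if $E=0$. ∎

*Proof of Theorem 7.* Consider the window from time $t$ to time $t+2T$. Suppose that all its iterates are within $\ell_\infty$-distance $r\ge1$ of the set of minimizers. Then so is $\bar z$. Let $\bar E:=F(\bar z)-F_*$, and let $z^\circ$ be the minimizer that Lemma 5 gives for $\bar z$. We have

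$$
\bar E\overset{(a)}\le\langle\xi+\xi',\bar z-z^\circ\rangle
\overset{(b)}\le284\,rQ+\sqrt{\frac{360\,rQ\bar E}{\lambda T^2}}
\overset{(c)}\le464\,rQ+\frac{\bar E}2 .
$$

Here (a) is convexity, (b) uses Theorem 3 and Lemma 5, and (c) uses $\lambda T^2\ge1$ and the AM–GM inequality. So $\bar E\le928\,rQ$.

Since $\gamma T=1$, inequality (5) gives $Q\le12D$. By (4) and Theorem 3,

$$
E_{t+2T}\le928\,rQ+65Q\le12000\,r\,(E_t-E_{t+2T}).
$$

Taking $r=R$ proves (8).

Suppose now that $E_t\le\lambda\mu_{\min}/(8R)$. For every $s\ge t$, Lemma 5 gives a minimizer $z^\circ$ with

$$
\|z_s-z^\circ\|_\infty^2\le\frac{\|z_s-z^\circ\|_\mu^2}{\mu_{\min}}\le\frac{8RE_s}{\lambda\mu_{\min}}\le1 .
$$

So we may take $r=1$ from then on.

Starting from $E_2\le3R$, this threshold is reached within $O(R\log(R/(\lambda\mu_{\min})))$ windows. After $O(1+\log(1/\epsilon))$ further windows we have $E_t\le\epsilon^2/64$, and Lemma 5 gives $\operatorname{err}(z_t)\le\epsilon$. ∎

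## E. Proof of Theorem 8

The reduction follows Altschuler et al. (2017). We have $\Lambda\le1/\eta=4\epsilon^{-1}\log n$. By Theorem 6, the number of steps is $O(\epsilon^{-3/2}\log n)$, and each costs $O(n^2)$ operations.

The total mass of the output differs from one by at most half of its marginal error. So normalization at most doubles the error. We obtain a scaling $P$ of $K$ with mass one and error at most $\epsilon/8$.

Apply Lemma 2 to an optimal transport plan, with the marginals of $P$ as targets. This gives a matrix $X'$ with the same marginals as $P$ and $\langle C,X'\rangle\le\mathrm{OT}+\epsilon/4$.

Let $H\in[0,2\log n]$ denote the entropy. Because $\log P_{ij}=u_i+v_j-C_{ij}/\eta$ and the marginals agree,

$$
\big(\langle C,X'\rangle-\eta H(X')\big)-\big(\langle C,P\rangle-\eta H(P)\big)=\eta\,\mathrm{KL}(X'\|P)\ge0 .
$$

Thus $\langle C,P\rangle\le\mathrm{OT}+\epsilon/4+2\eta\log n=\mathrm{OT}+3\epsilon/4$. Rounding $P$ to the marginals $a,b$ adds at most $\epsilon/4$. ∎

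## F. Proof of Theorem 9

**Part 1.** Take

$$
K=\frac12\begin{pmatrix}1&e^{-\Lambda}\\e^{-\Lambda}&1\end{pmatrix},\qquad
a=\Big(\frac12+\epsilon,\ \frac12-\epsilon\Big),\qquad
b=\Big(\frac12-\epsilon,\ \frac12+\epsilon\Big).
$$

We first bound $E_0$. The matrix $X$ with $X_{11}=X_{22}=\frac12-\epsilon$, $X_{12}=2\epsilon$ and $X_{21}=0$ has marginals $a,b$. Minimizing each summand separately,

$$
F(z)=\sum_{i,j}\big(K_{ij}e^{u_i+v_j}-X_{ij}(u_i+v_j)\big)
\ge1-\sum_{i,j}X_{ij}\log\frac{X_{ij}}{K_{ij}}\ge1-2\epsilon\Lambda .
$$

Since $F(0)=1+e^{-\Lambda}\le1+\epsilon^2$, we get $E_0\le3\epsilon\Lambda$.

Next, we show that the potentials must travel far. Comparing row $i$ with column $i$ for $i=1,2$ gives

$$
\operatorname{err}(z)\ge2\,|P(z)_{12}-P(z)_{21}-2\epsilon| .
$$

So error at most $\epsilon$ forces $P(z)_{12}\ge3\epsilon/2$, and hence $u_1+v_2\ge\Lambda+\log(3\epsilon)\ge\Lambda/2$. If a convex combination of $z_0,\dots,z_t$ satisfies this linear inequality, then one of these iterates does.

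Each step updates exactly one of $u_1$ and $v_2$. Let $\sigma_s,\rho_s$ be the sizes of the residual of that coordinate in step $s$. Both coordinates have $\mu_\ell\ge1/2$. Lemmas 3 and 4 give

$$
\sum_{s<t}\sigma_s\ge\frac\Lambda4,\qquad
\sum_{s<t}(\gamma\sigma_s\rho_s+\sigma_s\rho_s^2)\le24E_0\le72\epsilon\Lambda .
$$

The second inequality of (3) with $\theta=24\sqrt\epsilon\le1$ yields $\Lambda/4\le24t\sqrt\epsilon+\Lambda/8$. Hence $t\ge\Lambda/(192\sqrt\epsilon)$.

If $\gamma\ge576\epsilon$, the first inequality of (3) with $\theta=576\epsilon/\gamma$ similarly yields $t\ge\gamma\Lambda/(4608\epsilon)$. If $\gamma<576\epsilon$, this second bound follows from $t\ge\Lambda/(192\sqrt\epsilon)\ge\Lambda/8$. Averaging the two bounds proves the claim.

**Part 2.** We adapt the chain construction of Nesterov (2004). Let $n=\lfloor(8\epsilon)^{-1/2}\rfloor\ge8$. Arrange the rows and columns alternately along a path with nodes $1,\dots,2n$, the odd nodes being rows. Edge $k$ joins nodes $k$ and $k+1$. Let $K$ equal $\kappa:=1/(2n-1)$ on the edges and zero elsewhere.

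Define $P^*_k:=\kappa+(-1)^{k+1}\epsilon$ for $k\le2n-2$, and $P^*_{2n-1}:=\kappa$. Let $\mu$ be the marginals of $P^*$. This matrix has mass one. It is a scaling of $K$, because its entries on the edges are positive and the support is a tree. Its marginals differ from those of $K$ only at nodes $1$ and $2n-1$.

We first check (A1). At $z=0$ we have $|w_k|\le2\epsilon/\kappa\le1/(2n)$. Since $\varphi(w)\le w^2$ for $|w|\le1$, identity (2) gives $E_0\le1/(4n^2)$. Also $P^*_k\ge1/(4n)$, so every iterate of Algorithm 2 satisfies $\sum_k\varphi(w_k)\le1/n$. By Lemma 4(b) and (3) with $\theta=1/n$, we get $\sum_k|w_k|\le6$. Choose the minimizer that agrees with the iterate at node $1$. Summing along the path shows that the $\ell_\infty$-distance to it is at most $6$.

The gradient at $0$ is supported on $\{1,2n-1\}$, and each partial derivative depends only on its own node and the neighbors of that node. By induction, after $t$ evaluations a zero-respecting method can have moved only nodes within distance $t-1$ of $\{1,2n-1\}$. For $t\le n-2$, nodes $n$ and $n+1$ have not moved, so the output $z$ has $P(z)_n=\kappa$.

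Let $y_k:=P(z)_k-P^*_k$, with $y_0=y_{2n}=0$. Then $\nabla F(z)_\ell=y_{\ell-1}+y_\ell$. The alternating sum of these entries over $\ell\le n$ equals $\pm y_n$, and so does the alternating sum over $\ell>n$. Thus $\operatorname{err}(z)\ge2|y_n|=2\epsilon$. At least $n-1=\Omega(1/\sqrt\epsilon)$ evaluations are therefore needed. ∎
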